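# A Short Proof of the Generalization Bounds for Median Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Kégl bounded the generalization error of a weighted median of confidence-rated regressors by its robust training error plus a complexity term. We prove this bound by multiplying out one product and counting the terms. The combined regressor is never approximated, and no symmetrization, contraction, or bounded-difference inequality is needed. The resulting bound is somewhat stronger than the original. We also supply three normalizations without which the printed form of the most general bound is false.

## 1 Introduction

MEDBOOST [2] and its localized version LOCMEDBOOST [3] predict with a weighted median of base regressors. In [1], Kégl carried the margin theory of ADABOOST [4, 5] over to these algorithms. His analysis ends in a generalization bound for Lipschitz confidence functions (Theorem 5 in [1]), which we take as the main theorem. In this paper we give a short proof of it. The other four theorems of [1] are proved along the way, under their original numbers.

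The difficulty in such bounds comes from points whose margin lies between $0$ and $\rho$. The proof outlined in [1] follows [4]: it replaces the regressor by a random median of $N$ base functions, bounds the effect on the true and the empirical error, proves uniform convergence for the random medians, and tunes $N$.[^1] The standard alternative [6] smooths the loss, and then uses the bounded-difference inequality, symmetrization, and contraction. A third approach constructs covers of the combined class [7]. Recently, Høgsgaard [8] gave a short counting proof for voting classifiers with *zero* robust training error. He draws a ghost sample consisting only of errors, so that no point has an intermediate margin.

Our observation is that intermediate margins can be discarded at *any* training error, by expanding a product (Lemma 2). It then remains to bound the size of a set shattered with a margin (Lemma 3). Section 2 translates quantiles into margins, and Section 3 treats algorithmic convergence. The main proof is in Section 4, which uses only Lemma 1 from the earlier sections.

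We rely on two classical facts, both also used in [4].

* **Sauer's lemma** [9]. Let $0<k\le n$. A family of subsets of a set of at most $n$ elements, with VC dimension at most $k$, has at most $\sum_{j\le k}\binom nj\le(en/k)^k$ members.
* **Hoeffding's lemma** [10]. If $\xi$ takes values in an interval of length $A$, then $\mathbf E e^{\lambda(\xi-\mathbf E\xi)}\le e^{\lambda^2A^2/8}$ for all real $\lambda$. In particular, for uniform $\sigma\in\{\pm1\}^m$ and $t>0$, we have $\mathbf P[\sigma\cdot g\ge t]\le e^{-t^2/(2\|g\|_2^2)}$.

## 2 The algorithm and the robust training error

Fix $\epsilon$, and write $z=(\mathbf x,y)\in\mathbb R^d\times\mathbb R$. A combined regressor $f\in\mathcal C$ is given by finitely many base regressors $h^{(t)}\in\mathcal H$, non-negative confidence functions $\kappa^{(t)}\in\mathcal K$, and coefficients $\alpha^{(t)}\ge0$, normalized as $\widetilde\alpha^{(t)}=\alpha^{(t)}/\sum_j\alpha^{(j)}$.

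At a given $\mathbf x$, let $\mu$ put mass $\widetilde\alpha^{(t)}\kappa^{(t)}(\mathbf x)$ on each value $h^{(t)}(\mathbf x)$, and let $c$ be the total mass. For $|\rho|<c$, the quantile $f_{\rho+}(\mathbf x)$ is the smallest of these values $v$ with $\mu(v,\infty)<(c-\rho)/2$. The quantile $f_{\rho-}(\mathbf x)$ is the largest with $\mu(-\infty,v)<(c-\rho)/2$. For $|\rho|\ge c$, we set $f_{\rho\pm}=\pm\infty$ if $\rho\ge0$, and $f_{\rho\pm}=\mp\infty$ if $\rho<0$. The prediction is the median $f=f_{0+}$.

The *robust training error* $L^{(\rho)}(f)$ is the fraction of the $n$ training points that satisfy

$$f_{\rho+}(\mathbf x)>y+\epsilon\quad\text{or}\quad f_{\rho-}(\mathbf x)<y-\epsilon.\tag{1}$$

For a *side* $s\in\{\pm1\}$, define

$$\theta_h(z,s)=1-2\cdot\mathbf 1\{s(h(\mathbf x)-y)>\epsilon\},\qquad u_f(z,s)=\sum_t\widetilde\alpha^{(t)}\kappa^{(t)}(\mathbf x)\,\theta_{h^{(t)}}(z,s),$$

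and let $u_f(z)=\min_s u_f(z,s)$.

**Lemma 1** *Condition (1) implies $u_f(z)\le\rho$, and for $\rho\ge0$ the two are equivalent. If $|f(\mathbf x)-y|>\epsilon$, then $u_f(z)\le0$.*

**Proof.** Let $|\rho|<c$. By definition, $f_{\rho+}(\mathbf x)>y+\epsilon$ exactly when $\mu(y+\epsilon,\infty)\ge(c-\rho)/2$, that is, when $u_f(z,1)\le\rho$. The lower side is symmetric. If $\rho\ge c$, both conditions hold, and in the remaining case (1) fails.

For the last claim, the case $f(\mathbf x)>y+\epsilon$ is covered by (1) with $\rho=0$. If $f(\mathbf x)<y-\epsilon$, more than half of the mass lies below $y-\epsilon$, so $u_f(z,-1)<0$. ∎

LOCMEDBOOST uses a cost $C_\epsilon(y',y)\ge\mathbf 1\{|y'-y|>\epsilon\}$ and starts from the weights $w_i^{(1)}=1/n$. In iteration $t$ it receives a base hypothesis with *rewards* $r_i^{(t)}=\kappa^{(t)}(\mathbf x_i)\big(1-2C_\epsilon(h^{(t)}(\mathbf x_i),y_i)\big)$. It chooses $\alpha^{(t)}$ to minimize

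$$E^{(t)}_{\varrho}(\alpha)=\sum_i w_i^{(t)}e^{\alpha(\varrho-r_i^{(t)})}$$

at $\varrho=\varrho^{(t)}$, multiplies each weight by $e^{-\alpha^{(t)}r_i^{(t)}}$, and renormalizes. It exits early if $\alpha^{(t)}$ is negative or infinite. Let $f^{(T)}$ be the regressor after $T$ completed iterations.

The *margin* of the $i$th point is $\bar r_i=\sum_t\widetilde\alpha^{(t)}r_i^{(t)}$. The condition on the cost gives $\bar r_i\le u_{f^{(T)}}(z_i)$. Since the normalizing factors telescope, any numbers $\rho_t$ satisfy

$$\prod_{t=1}^T E^{(t)}_{\rho_t}(\alpha^{(t)})=\frac1n\sum_{i=1}^n\exp\Big(\sum_{t=1}^T\alpha^{(t)}\big(\rho_t-r_i^{(t)}\big)\Big).\tag{2}$$

**Theorem 1 (Theorem 1 in [1])** *For every real $\rho$, $L^{(\rho)}(f^{(T)})\le\prod_tE_\rho^{(t)}(\alpha^{(t)})$.*

**Proof.** Take $\rho_t=\rho$. A point satisfying (1) has $\bar r_i\le\rho$, so its exponential in (2) is at least $1$. ∎

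## 3 Maximizing the minimum margin

Let $\gamma^{(t)}=\sum_iw_i^{(t)}r_i^{(t)}$ be the *edge*, and suppose that all rewards lie in an interval of length $A$. Following [11], the analysis in [1] passes through a relative-entropy estimate. The usual exponential-weights argument, for which we claim no novelty, makes this unnecessary.

**Theorem 2 (Theorem 2 in [1])** *Suppose that $\varrho^{(t)}\le\gamma^{(t)}-\nu$ with $\nu>0$, and put $\rho=\sum_t\widetilde\alpha^{(t)}\varrho^{(t)}$. If $T>A^2\log n/(2\nu^2)$, then every margin exceeds $\rho$, and $L^{(\rho)}(f^{(T)})=0$.*[^2]

**Proof.** By Hoeffding's lemma, $E^{(t)}_{\varrho^{(t)}}(\alpha)\le e^{-\alpha\nu+\alpha^2A^2/8}$ for $\alpha\ge0$, so the minimum is at most $e^{-2\nu^2/A^2}$. With $\rho_t=\varrho^{(t)}$, the left side of (2) is therefore below $1/n$. Hence every exponent on the right is negative, which says that $\bar r_i>\rho$. Now apply Lemma 1. ∎

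Both corollaries in [1] follow. Suppose that every edge is at least the optimal margin $\rho^*$. For a constant $\varrho<\rho^*$, take $\nu=\rho^*-\varrho$. For the choice $\varrho^{(t)}=\gamma^{(t)}-\nu$, note that $\rho\ge\rho^*-\nu$.

## 4 The generalization error

Let the training points $Z_1,\dots,Z_n$ be independent with distribution $\mathcal D$, let $0<\delta<1$, and put $L(f)=\mathbf P_{\mathcal D}[|f(X)-Y|>\epsilon]$. For $\rho>0$, consider the *wrong* and the *robust* sets

$$W_f=\{z:u_f(z)\le0\},\qquad R_f=\{z:u_f(z)>\rho\}.$$

By Lemma 1, $L(f)\le\mathcal D(W_f)$, and $L^{(\rho)}(f)$ is the fraction of training points outside $R_f$.

Given $z_1,\dots,z_n$, a *split* of $S\subseteq\{1,\dots,n\}$ is a pair $(I,J)$ with $I\subseteq S$ and $J=S\setminus I$. It is *realized* if some $f\in\mathcal C$ has $z_i\in W_f$ for all $i\in I$ and $z_j\in R_f$ for all $j\in J$.[^3] We call $S$ *shattered* if all its splits are realized.

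The next lemma is the heart of the proof. Reading a power of the error as the probability that fresh points are all wrong is the idea of [8]. The product we expand is familiar from confidence intervals obtained by betting [12].

**Lemma 2** *Let $0<k\le n$, and suppose that shattered sets always have at most $k$ elements. With probability at least $1-\delta$, every $f\in\mathcal C$ satisfies*

$$\mathcal D(W_f)<L^{(\rho)}(f)+2\tau,\qquad\text{where }\ \tau=\sqrt{\frac{k\log(en/k)+\log(1/\delta)}{n}}.$$

**Proof.** We may assume that $\tau\le1/2$. Put $\xi_i=\mathcal D(W_f)-\mathbf 1\{Z_i\notin R_f\}\in[-1,1]$. Then

$$1+\tau\xi_i=(1-\tau)+\tau\,\mathcal D(W_f)+\tau\,\mathbf 1\{Z_i\in R_f\},$$

and multiplying out gives

$$\prod_{i=1}^n(1+\tau\xi_i)=\sum_S\tau^{|S|}(1-\tau)^{n-|S|}\sum_{\text{splits }(I,J)\text{ of }S}\mathcal D(W_f)^{|I|}\prod_{j\in J}\mathbf 1\{Z_j\in R_f\}.\tag{3}$$

The innermost term is the probability that $f$ realizes $(I,J)$ when the points in $J$ are kept and those in $I$ are redrawn from $\mathcal D$. Replace it by the probability that *some* member of $\mathcal C$ does so. This bounds (3) by a random variable $Q$ that does not depend on $f$.

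Redrawing points does not change the law of the sample, so

$$\mathbf EQ=\sum_S\tau^{|S|}(1-\tau)^{n-|S|}\;\mathbf E\big[\text{number of realized splits of }S\big].$$

For each $S$, the sets $I$ of its realized splits form a family of VC dimension at most $k$. The weights sum to $1$, so Sauer's lemma gives $\mathbf EQ\le(en/k)^k=\delta e^{n\tau^2}$.

By Markov's inequality, $Q<e^{n\tau^2}$ with probability at least $1-\delta$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every $f$ then satisfies $\tau\sum_i\xi_i-n\tau^2<n\tau^2$. Divide by $n\tau$. ∎

To bound $k$, let $\Pi$ be an upper bound on the number of vectors $(\theta_h(z_i,s_i))_{i\le n}$, $h\in\mathcal H$, valid for all points $z_i$ and sides $s_i$. The first half of the next proof is the usual random-sign argument (see, e.g., [8, 14]). The second half is a splitting step of a kind known from [15]. We need it because adding two one-sided error bounds could count a training point twice.

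**Lemma 3** *Let $0<\rho\le1$, and let all $\kappa\in\mathcal K$ take values in $[0,1]$. Suppose that the input domain is divided into $M$ cells, on each of which every $\kappa$ varies by at most $\rho/2$. Then shattered sets have fewer than $8D$ elements, where $D=72\rho^{-2}\log(2^M\Pi)$.*

**Proof.** *One side per point.* Fix sides $s_i$, and suppose that $z_1,\dots,z_m$ are shattered when $u_f(z_i,s_i)$ is used in place of $u_f(z_i)$. For each $\sigma\in\{\pm1\}^m$, some $f$ has $\sigma_i(u_f(z_i,s_i)-\rho/2)\ge\rho/2$ for all $i$. Since $u_f(\cdot,\cdot)$ is an average, one of its base hypotheses satisfies

$$\sum_{i=1}^m\sigma_i\big(\kappa(\mathbf x_i)\theta_h(z_i,s_i)-\rho/2\big)\ge m\rho/2.$$

Replacing $\kappa$ on each cell by the midpoint of its range costs at most $m\rho/4$. The sum is affine in these $M$ values, so each can be moved to $0$ or $1$ at no further cost.

Thus every $\sigma$ has $\sigma\cdot g\ge m\rho/4$ for some $g$ in a fixed list of at most $2^M\Pi$ vectors with $|g_i|\le3/2$. By Hoeffding's bound, each $g$ serves at most a fraction $e^{-m\rho^2/72}$ of the sign vectors. Hence $m\le D$.

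*Both sides.* Now let $z_1,\dots,z_m$ be shattered in the original sense, and choose the sides by independent fair coins. Suppose that $f$ realizes $(I,J)$. Then $u_f(z_j,s_j)>\rho$ on $J$ whatever the sides, and $u_f(z_i,s_i)\le0$ throughout $I$ with probability at least $2^{-|I|}$. So some choice of sides retains at least $\sum_I2^{-|I|}=(3/2)^m$ splits.

If $x=m/D\ge8$, the first part and Sauer's lemma give $(3/2)^m\le(em/D)^D$, that is, $(3/2)^x\le ex$. This is false for $x\ge8$. ∎

To cover all $\rho$ at once, apply the two lemmas with margin $1/q$ and failure probability $2^{-q}\delta$, for $q=1,2,\dots$ Let $M_q$ be the number of cells used at margin $1/q$. For $0<\rho\le1$, take $q=\lceil1/\rho\rceil\le2/\rho$, so that $L^{(1/q)}\le L^{(\rho)}$. With probability at least $1-\delta$, all $f$ and all such $\rho$ satisfy

$$L(f)<L^{(\rho)}(f)+2\sqrt{\frac{2k\log(e+en/k)+\log(1/\delta)}n},\qquad k=576\,q^2\log(2^{M_q}\Pi).\tag{4}$$

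Here we used $q\log2\le k$, and the bound is trivial if $k>n$. For $\rho>1$ there is nothing to prove, since $L^{(\rho)}=1$.

The three generalization theorems are substitutions into (4). Each holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal C$ and $\rho>0$, with an absolute implied constant. To keep the logarithms from vanishing, we take $n,|\mathcal H|\ge2$ and $n\ge2p\ge2$.

**Theorem 3 (Theorem 3 in [1])** *If $\mathcal H$ is finite and $\mathcal K=\{1\}$, then*

$$L(f)<L^{(\rho)}(f)+O\left(\frac1{\sqrt n}\Big(\frac{\log n\log|\mathcal H|}{\rho^2}+\log\frac1\delta\Big)^{1/2}\right).$$

**Proof.** Take $M_q=1$ and $\Pi=|\mathcal H|$. ∎

**Theorem 4 (Theorem 4 in [1])** *If $\mathcal H$ has pseudodimension $p$ and $\mathcal K=\{1\}$, then*

$$L(f)<L^{(\rho)}(f)+O\left(\frac1{\sqrt n}\Big(\frac{p\log^2(n/p)}{\rho^2}+\log\frac1\delta\Big)^{1/2}\right).$$

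**Proof.** Depending on the side, $\theta_h$ records whether $h(\mathbf x)>y+\epsilon$ or whether $h(\mathbf x)\ge y-\epsilon$. A shattering involves finitely many $h$, so the second comparison can be made strict by lowering its threshold slightly. The vectors $(\theta_h(z_i,s_i))_i$ therefore have VC dimension at most $p$. Take $M_q=1$ and $\Pi=(en/p)^p$. Then $k\ge p$, so $\log(e+en/k)=O(\log(n/p))$. ∎

We now reach the main theorem.

**Theorem 5 (Corrected and strengthened form of Theorem 5 in [1])** *Let the inputs lie in $[0,1]^d$, and let $\mathcal H$ have pseudodimension $p$. Let every $\kappa\in\mathcal K$ take values in $[0,1]$ and satisfy $|\kappa(\mathbf x)-\kappa(\mathbf x')|\le\Lambda\|\mathbf x-\mathbf x'\|_\infty$. Then*

$$L(f)<L^{(\rho)}(f)+O\left(\frac1{\sqrt n}\Big(\frac{\big[(1+4\Lambda/\rho)^d+p\log(n/p)\big]\log(n/p)}{\rho^2}+\log\frac1\delta\Big)^{1/2}\right).$$

**Proof.** Divide the domain into $M_q=(1+\lfloor2\Lambda q\rfloor)^d\le(1+4\Lambda/\rho)^d$ equal cubes. On each, $\kappa$ varies by at most $1/(2q)$. Take $\Pi$ as in Theorem 4. ∎

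If also $\kappa\ge a>0$, as in [1], then $1+4\Lambda/\rho\le5\max\{1,\Lambda/(a\rho)\}$. For fixed $d$ we thus recover Kégl's complexity term

$$\frac{\max\{1,\Lambda/(a\rho)\}^d\;p\log^2(n/p)}{\rho^2}.\tag{5}$$

Theorem 5 needs no lower bound $a$, and it adds the complexities of $\mathcal K$ and $\mathcal H$ where (5) multiplies them. Other bounded domains, and other upper bounds on $\kappa$, reduce to ours by rescaling.

The statement printed in [1] omits the bounded domain, the upper bound on $\kappa$, and the maximum with $1$ in (5). None of the three can be dropped. In the following examples $d=1$, $Y\equiv0$, and $\epsilon=1/2$.

*The domain.* Let $X$ be a positive integer with $\mathbf P[X>j]=(j+1)^{-1/4}$. Combine the constant regressors $1$ and $0$ with equal coefficients, and with respective confidences $3/4$ and $\max\{1/2,\,1-\min_i|x-X_i|\}$. Here $p=\Lambda=1$ and $a=1/2$. We have $u_f=1/8$ on the sample, so $L^{(1/10)}(f)=0$. But $f$ errs at every unseen integer, so $L(f)\ge(n+1)^{-1/4}$, which is not $O(\log n/\sqrt n)$.

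*The other two conditions.* Let $n=2p$, let $X$ be uniform on $2n$ points, and let $\mathcal H$ consist of the indicators of sets of at most $p$ points. Take $\kappa\equiv a$ and $\rho=a/2$. The indicator of $p$ unseen points has $L^{(\rho)}=0$ and $L=1/4$. Without the maximum, (5) tends to $0$ as $\Lambda\to0$. Without an upper bound on $\kappa$, it tends to $0$ as $a\to\infty$. Either way, the bound fails for large $n$.

## 5 Conclusion

The generalization bounds for median boosting follow from the identity (3) and a bound on shattered sets. The identity does the work of both the approximation step and the uniform convergence step in [1, 4], and of the smoothing, bounded differences, symmetrization, and contraction in [6]. Unlike the argument of [8], it allows any robust training error, with coefficient one.

We have not tried to optimize logarithmic factors, which are smaller in the classification bounds of [6, 8, 16]. Lemma 2 can also be read as a statement about partial concept classes, whose uniform convergence is studied through disambiguation in [13]. Our contribution is its proof, and we claim no priority for the inequality itself.

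## Footnotes

[^1]: The details are deferred there to the report [3], which we have not seen. Our comparison is with the outline in [1] and the proof in [4].

[^2]: The convex function $E^{(t)}_{\varrho^{(t)}}$ has negative slope at $0$, so a negative coefficient cannot occur. An exit with $\alpha^{(t)}=\infty$ means that one base hypothesis already has all its rewards at least $\varrho^{(t)}$.

[^3]: As is customary, we assume that these events are measurable.
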